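\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Nb}{\bar N}
\newcommand{\sh}{\theta^{\circ}}

\begin{document}

\title{Thompson Sampling for Complex Bandits\\ without a Grain of Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gopalan, Mannor and Mansour analyze Thompson sampling for complex bandits under a finite prior that contains the true parameter. A grid laid over a continuous parameter space almost never contains it. We ask whether a fine enough grid is an adequate substitute, and show that the answer depends on the arithmetic of the grid. If the feedback depends on integer linear forms of the parameter, every fine enough cubic grid gives logarithmic expected regret, on or off the grid. For choosing $M$ of $N$ Bernoulli arms with MAX feedback, this covers the geometric grid, with a coefficient nearly linear in $N$. Among analytic scales, only the geometric ones work. On any other, already for $M=2$ and at almost every instance in its range, there are arbitrarily fine grids on which regret is linear with probability one. The uniform grid fails on a proportion of instances and meshes that does not vanish under refinement. Finally, we show that every compact family of complex bandits can be discretized safely by rounding its predictions instead of its parameters.
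\end{abstract}

\section{Introduction}

In a complex bandit problem, an action involves several basic arms, and its feedback may be only an aggregate of their outcomes. Thompson sampling \cite{Thompson} handles such problems by drawing a model from the posterior and playing the best action for that model. Since the posterior seldom has a closed form, it is natural to restrict the prior to a finite set. Gopalan, Mannor and Mansour \cite{GMM} proved a logarithmic regret bound for finite priors that have a \emph{grain of truth}, that is, an atom at the true parameter. Three of their examples show what choosing such a set involves.

\medskip\noindent{\bf Subsets with full feedback:} The learner picks $M$ of $N$ Bernoulli arms and sees all $M$ outcomes. Here \cite{GMM} puts each mean on the uniform grid $\{\beta,2\beta,\dots\}$.

\medskip\noindent{\bf Subsets with MAX feedback:} The learner sees only whether some chosen arm succeeded. Here \cite{GMM} switches to the geometric grid $\{1-b,1-b^2,\dots\}$, which makes a counting argument possible.

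\medskip\noindent{\bf Job scheduling:} The learner sees only the makespan of a schedule. No particular grid suggests itself.

\medskip
A learner who does not know the parameter cannot arrange for it to be a grid point. A remark in \cite{GMM} suggests that a fine discrete prior can stand in for a continuous one. This leads to our question. \emph{If the true parameter is off the grid, does Thompson sampling have logarithmic regret once the grid is fine enough? In particular, does it matter which of the two grids above is used?}

It does matter. For MAX feedback, a fine geometric grid gives logarithmic expected regret, whereas arbitrarily fine uniform grids give linear regret almost surely. For $M=2$ and almost every instance, halving the uniform mesh repeatedly produces infinitely many failing grids (Theorem \ref{thm:uniform}). No analytic scale other than a geometric one avoids failure (Theorem \ref{thm:rigid}). The change of grid in \cite{GMM} is thus necessary as soon as the grain of truth is removed.

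Our positive results rest on a replacement for the grain of truth. Each wrong model is allowed its own competitor, which we call its \emph{shadow}. The shadow recommends the optimal action and predicts every action at least as well as the wrong model does. We show that the path-based bound of \cite{GMM} holds whenever shadows exist, and holds in expectation when they are strict (Theorem \ref{thm:general}). Lattices supply strict shadows. For MAX feedback this also replaces the factor $\binom{N-1}{M}$ of \cite{GMM} by $N$, up to a logarithm and a factor depending on the gap (Corollary \ref{cor:max}). For problems with no lattice structure, we construct a finite prior that achieves the path-based bound of the continuous family (Theorem \ref{thm:round}).

\medskip\noindent{\bf Related Work:} The closest work is that of Zhou, Hajek, Choi and Walid \cite{ZHCW}. They point out that the grain of truth is unrealistic, that Thompson sampling on a fixed set of particles can be inconsistent without it, and they give a necessary condition for particles to survive. Dai, Chen and Qian \cite{DCQ} classify misspecified Thompson sampling with two models and two arms, including dominance and self-defeating regimes, and give stability conditions for larger finite classes. Our question concerns what happens under refinement. We know of no earlier off-grid logarithmic regret bound for Thompson sampling with coupled actions, nor of a characterization of the grids that admit one. The sensitivity bounds of \cite{LiuLi,Sim} require an atom at the truth or closeness of priors in total variation, and neither is available here.

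Misspecified Bayesian learning has a long history in statistics and economics \cite{Berk,Nyarko,EP}. Our obstruction (Proposition \ref{prop:obstruct}) is a relative of the necessary conditions for limit actions in \cite{EP,FLS}. Comparing wrong models through supermartingale powers of their likelihood ratio is the method of Frick, Iijima and Ishii \cite{FII}. The inequality that defines a shadow is a pairwise form of the central condition \cite{vE}. To construct shadows we adapt the cone decomposition behind proximity theorems in integer programming \cite{CGST,HS}. Finally, MAX feedback is a generalized linear model, so optimistic algorithms already achieve regret polynomial in $N$ \cite{Filippi}. The determinant argument in Corollary \ref{cor:max} is standard in that literature \cite{DHK,RVR}.

\section{Setup and Notation}

We use the abstract model of \cite{GMM}, with action set $\A$ and observation space $\Y$. A model $\theta$ assigns to each action $a$ a distribution $\theta_a=l(\cdot\,;a,\theta)$ on $\Y$. The reward is a known function of the observation, with values in $[0,1]$. We write $a^*(\theta)$ for the action with the highest expected reward under $\theta$, with ties broken by a fixed order on $\A$.

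Observations come from a true model $\theta^*$, and $a^*:=a^*(\theta^*)$. The learner runs Algorithm \ref{alg:ts} with a prior $\pi$ whose support is $\Theta$. \emph{We do not assume that $\theta^*\in\Theta$.} Probabilities and expectations are taken under $\theta^*$.

\begin{algorithm}[ht]
\caption{Thompson Sampling}\label{alg:ts}
Set $\pi_0=\pi$. For $t=1,2,\dots$:
\begin{enumerate}
\item Sample a model from $\pi_{t-1}$, and let $A_t$ be its optimal action.
\item Play $A_t$ and observe $Y_t\sim\theta^*_{A_t}$.
\item Set $\pi_t(\theta)\propto\pi_{t-1}(\theta)\,l(Y_t;A_t,\theta)$ for $\theta\in\Theta$.
\end{enumerate}
\end{algorithm}

Let $S_a:=\{\theta\in\Theta:a^*(\theta)=a\}$. Let $N_t(a)$ count the plays of $a$ up to time $t$, and put $\Nb_t:=\sum_{a\ne a^*}N_t(a)$. If $\Delta$ is the smallest reward gap, the sum of the gaps of the actions played lies between $\Delta\Nb_T$ and $\Nb_T$. We therefore measure regret by $\Nb_T$. The Kullback--Leibler divergence is denoted $D(\cdot\|\cdot)$, and its Bernoulli version $\kl(\cdot,\cdot)$. Subsets of arms are identified with their indicator vectors. Distances between parameters are in the sup norm.

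\section{Regret Off the Grid: Overview}

This section is heuristic and is not used in the proofs. As in \cite{GMM}, the posterior weight of $\theta$ is roughly
\[
\exp\Big(-\sum_{a}N_t(a)\,D(\theta^*_a\|\theta_a)\Big).
\]
If regret is small, the term for $a^*$ dominates, and the posterior concentrates on the set $F$ of grid points that fit $a^*$ best. Refining the grid improves this fit. It need not bring $F$ close to $\theta^*$, because a whole hypersurface of parameters fits $a^*$ perfectly.

Consider MAX feedback with $a^*=\{1,2\}$. Plays of $a^*$ measure only the product $(1-\mu_1)(1-\mu_2)$. On a geometric grid, the best available product is shared by many pairs, one of which is close to $(\mu_1,\mu_2)$. On a uniform grid of mesh $\beta$, it may belong to a single pair, located anywhere along the hyperbola. Models near the truth then fall behind by about $\beta^4$ with each play of $a^*$. Only suboptimal plays can make up this loss. If the favoured models in $F$ recommend the wrong action, such plays continue at a linear rate.

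A regret bound needs more than control of $F$, since the counts $N_t(a)$ may have very different sizes and $a^*$ need not dominate. So we compare each model $\theta$ with one that is better for \emph{all} count vectors. On a lattice, we can move $\theta$ to within a bounded number of grid steps of $\theta^*$ in such a way that every prediction either stays exactly where it was, or moves towards its true value without reaching it. The result is a shadow of $\theta$.

\section{Regret Off the Grid: Formal Results}

\begin{assumption}[Finiteness]\label{a:finite}
The sets $\A$, $\Y$ and $\Theta$ are finite, and $l(y;a,\theta)>0$ for all $y$, all $a$ and all $\theta\in\Theta\cup\{\theta^*\}$.
\end{assumption}

\begin{assumption}[Unique best action]\label{a:unique}
The gap $\Delta$ is positive.
\end{assumption}

We call $\sh$ a \emph{shadow} of $\theta$ if
\begin{equation}\label{eq:shadow}
\sum_{y\in\Y}l(y;a,\theta^*)\,\frac{l(y;a,\theta)}{l(y;a,\sh)}\le1\qquad\text{for all }a\in\A.
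\end{equation}
The shadow is \emph{strict} if the inequality is strict whenever $\theta_a\ne\sh_a$.

\begin{assumption}[Shadows]\label{a:shadow}
Every $\theta\in\Theta\setminus S_{a^*}$ has a shadow $\sh\in S_{a^*}$.
\end{assumption}

Fix one shadow for each such $\theta$, and define the excess divergences
\[
D_\theta(a):=D(\theta^*_a\|\theta_a)-D(\theta^*_a\|\sh_a).
\]
Split $\Theta\setminus S_{a^*}$ into the set $S'$ of models with $\theta_{a^*}=\sh_{a^*}$ and the remainder $S''$. For a set $\mathcal P$ of pairs $(a,D)$ with $a\in\A$ and $D\in\mathbb R_+^{\A}$, let
\begin{equation}\label{eq:path}
\begin{aligned}
\mathsf C_{\mathcal P}(L):=\ &\max && n\\
&\ \text{s.t.} && (a_1,D_1),\dots,(a_n,D_n)\in\mathcal P,\\
&&& \textstyle\sum_{j<i}D_i(a_j)<L\quad\text{for }1\le i\le n.
\end{aligned}
\end{equation}
Repetitions are allowed. This is the path problem of \cite{GMM}, written as the longest sequence of plays in which no action is used after it has been eliminated. We write $\mathsf C(L)$ when $\mathcal P=\{(a^*(\theta),D_\theta):\theta\in S'\}$.

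\begin{thm}[General regret bound without a grain of truth]\label{thm:general}
Under Assumptions \ref{a:finite}--\ref{a:shadow}, $\mathsf C(L)=O(L)$ as $L\to\infty$, and the following hold for $\epsilon,\delta\in(0,1)$, with constants $\mathsf B$ that do not depend on $T$.
\begin{enumerate}
\item[(a)] For each $T$, with probability at least $1-\delta$, $\Nb_T\le\mathsf B+\mathsf C((1+\epsilon)\log T)$.
\item[(b)] If the shadows are strict, then $\E\Nb_T\le\mathsf B+\mathsf C((1+\epsilon)\log T)$ for all $T$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:general}. Under a grain of truth, $\sh=\theta^*$ satisfies \eqref{eq:shadow} with equality, and (a) is then the bound of \cite{GMM} in the form \eqref{eq:path}.

\subsection{Lattice Priors \& Playing Subsets of Arms}

Call a bandit \emph{integer-linear} if its parameter lies in $\mathbb R^d$ and each action shows a fixed number of independent bits, each with a mean of the form $f(\ip v\theta)$. Here $f$ is continuous and strictly increasing, with values in $(0,1)$ on the relevant interval. The vector $v$ depends on the action and the bit, and belongs to a finite set $V\subset\Z^d$. Linear, logistic and probit models with integer features are examples.

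\begin{proposition}[Lattices contain strict shadows]\label{prop:lattice}
For an integer-linear bandit there is a constant $\kappa$, depending only on $V$, with the following property. Let $\Theta$ be the intersection of $h\Z^d$ with a bounded box, and suppose that it contains a point within $h/2$ of $\theta^*$. Then every $\theta\in\Theta$ has a strict shadow $\sh\in\Theta$ within $\kappa h$ of $\theta^*$. Moreover, $D_\theta(a)\ge D(\sh_a\|\theta_a)$ for all $a$.
\end{proposition}

For small $h$, all models within $\kappa h$ of $\theta^*$ have optimal action $a^*$. So \emph{every sufficiently fine such grid gives logarithmic expected regret}, whatever the prior weights. The proposition and the next two corollaries are proved in Appendix \ref{app:lattice}.

Now take $N$ independent Bernoulli arms with means $1>\mu_1\ge\dots\ge\mu_M>\mu_{M+1}\ge\dots\ge\mu_N>0$, and let the actions be the subsets of size $M$.

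\begin{corollary}[Full feedback, uniform grid]\label{cor:full}
Suppose that all chosen arms are observed and that the reward is their average. Let $\Theta=\{\beta,2\beta,\dots,R\beta\}^N$ with $R\beta<1$. If $\mu\in[\beta,R\beta]^N$ and $6\beta<\mu_M-\mu_{M+1}$, then
\[
\limsup_{T\to\infty}\frac{\E\Nb_T}{\log T}\le\sum_{i>M}\frac1{\kl(\mu_i+3\beta,\ \mu_M-3\beta)}.
\]
\end{corollary}

As $\beta\to0$ this tends to the on-grid constant of \cite{GMM}, which for $M=1$ is that of Lai and Robbins \cite{LR}.

With MAX feedback, the observation and the reward are both the maximum of the chosen arms. In the \emph{logarithmic coordinates} $x_i:=-\log(1-\mu_i)$, action $a$ has mean $1-e^{-\ip ax}$. The bandit is thus integer-linear, and a lattice in $x$ is a geometric grid in $\mu$. Put $u^*:=\ip{a^*}x$ and $\gamma:=\min(1,x_M-x_{M+1})$.

\begin{corollary}[MAX feedback, geometric grid]\label{cor:max}
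Let $\Theta=\{1-e^{-h},\dots,1-e^{-Rh}\}^N$. Put $\kappa=3N+1$ if $M=2$, and $\kappa=N(M+1)M^{N/2}+1$ otherwise. If $x\in[h,Rh]^N$ and $h\le\gamma/(4M\kappa)$, then there is a constant $\mathsf B$ such that, for all $T$,
\[
\E\Nb_T\le\mathsf B+\frac{90\,N e^{2u^*}}{\gamma^2}\,\log\Big(1+\frac{24N(u^*+1)^2}{\gamma^2}\Big)\log T.
\]
\end{corollary}

The corresponding bound in \cite{GMM} holds with high probability and requires $\mu\in\Theta$. Its coefficient is of order $\binom{N-1}{M}e^{2u^*}/(1-e^{-h})$. The coefficient above does not depend on the mesh.

\subsection{A General Obstruction \& Application to MAX Feedback}

Let $F\subseteq\Theta$ be the set of minimizers of $D(\theta^*_{a^*}\|\theta_{a^*})$, and suppose that $F\ne\Theta$. Let $\xi>0$ be the difference between the two smallest values of this divergence on $\Theta$. Put $\bar D:=\min_{\theta\in F}\max_{a\ne a^*}D(\theta^*_a\|\theta_a)$.

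\begin{proposition}[Almost sure linear regret]\label{prop:obstruct}
Let Assumptions \ref{a:finite} and \ref{a:unique} hold, and let all $\theta\in F$ have the same marginal $\theta_{a^*}$. Suppose that for each $\theta\in F\cap S_{a^*}$ there is $\tilde\theta\in F$ with $D(\theta^*_a\|\tilde\theta_a)<D(\theta^*_a\|\theta_a)$ for all $a\ne a^*$. Then, almost surely,
\[
\liminf_{T\to\infty}\frac{\Nb_T}{T}\ge\frac{\xi}{\xi+\bar D}.
\]
\end{proposition}

The proof is in Appendix \ref{app:obstruct}. We use it to decide which grids suit MAX feedback. A \emph{scale} is a function $\psi:[0,1)\to[0,1)$, real-analytic at every point of $[0,1)$, with $\psi(0)=0$ and $\psi'>0$. Its grid of mesh $\beta$ is
\[
\Theta^\psi_\beta:=\{\psi(k\beta):1\le k\le\lfloor1/\beta\rfloor-1\}^N.
\]
The uniform scale is $\psi(s)=s$, and the geometric scales are $\psi(s)=1-e^{-cs}$ with $c>0$. An instance $\mu\in(0,1)^N$ is \emph{in range} if it has a unique best action and its optimal expected reward is less than $\sup\psi$. The mesh $\beta$ \emph{fails} at $\mu$ if $\liminf_T\Nb_T/T>0$ almost surely, for every prior with support $\Theta^\psi_\beta$.

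\begin{thm}[Only geometric grids work for MAX feedback]\label{thm:rigid}
Let $\psi$ be a scale.
\begin{enumerate}
\item[(a)] If $\psi$ is geometric, then for all $M<N$, every $\mu$ in range and all small enough $\beta$, every prior with support $\Theta^\psi_\beta$ gives $\E\Nb_T=O(\log T)$.
\item[(b)] Otherwise there is a countable set $E$ with the following property. For $M=2$, $N\ge3$ and every $\mu$ in range whose optimal expected reward is not in $E$, the meshes that fail at $\mu$ include an open set that accumulates at $0$.
\end{enumerate}
\end{thm}

For the uniform scale, failure does not need a specially tuned mesh.

\begin{thm}[Failure of the uniform grid]\label{thm:uniform}
Consider MAX feedback with $\psi(s)=s$. In (a)--(c), let $M=2$ and $N\ge3$.
\begin{enumerate}
\item[(a)] For every $\mu$ with a unique best action, the meshes that fail at $\mu$ include an open set that accumulates at $0$.
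\item[(b)] For Lebesgue-almost every $\mu$, the mesh $2^{-k}$ fails for infinitely many $k$.
\item[(c)] Let $\mathcal K\subset(0,1)^N$ be a closed box with nonempty interior, on which $\{1,2\}$ is the unique best action. There is $c>0$ such that, for all large $n$, at least a proportion $c$ of the pairs $(\mu,1/\beta)\in\mathcal K\times[n,n+1)$ satisfy $\liminf_T\Nb_T/T\ge c\beta^4$ almost surely.
\item[(d)] For $3\le M<N$, the conclusion of (a) holds for almost every $\mu$ in an open neighbourhood of the diagonal $\{\mu_1=\dots=\mu_N\}$ of $(0,1)^N$.
\end{enumerate}
\end{thm}

Both theorems are proved in Appendix \ref{app:grids}. Note that the grid that fails here is the one that succeeds in Corollary \ref{cor:full}, with the same arms and the same actions.

\subsection{A Discretization for Arbitrary Complex Bandits}

A problem such as scheduling need not be integer-linear in any coordinates. We can still obtain shadows by letting the prior leave the model family slightly. Write $\Y=\{1,\dots,m\}$, and describe a model by its \emph{hazards}
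\[
q_{a,y}(\theta):=\frac{l(y;a,\theta)}{\sum_{y'\ge y}l(y';a,\theta)},\qquad a\in\A,\quad y<m.
\]
Let $\mathcal Q$ be any compact family of models with positive likelihoods. For small $\beta$, let $\mathcal Q_\beta$ be the finite set of all models whose hazards are multiples of $\beta$ and lie within $2\beta$ of the hazards of some member of $\mathcal Q$. This set does not depend on $\theta^*$.

The path problem of the continuous family is \eqref{eq:path} for the set $\mathcal P(\mathcal Q)$ of all pairs $\big(a,(D(\theta^*_b\|\theta_b))_{b\in\A}\big)$ in which $\theta\in\mathcal Q$, $\theta_{a^*}=\theta^*_{a^*}$, and $a\ne a^*$ maximizes the expected reward under $\theta$.

\begin{thm}[Rounding predictions]\label{thm:round}
Let $\theta^*\in\mathcal Q$ have a unique best action, and let $\epsilon\in(0,1)$. For all small enough $\beta$ and every prior with support $\mathcal Q_\beta$, there is a constant $\mathsf B$ such that
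\[
\E\Nb_T\le\mathsf B+\mathsf C_{\mathcal P(\mathcal Q)}((1+\epsilon)\log T)\qquad\text{for all }T.
\]
The right-hand side is $O(\log T)$.
\end{thm}

The proof is in Appendix \ref{app:round}. With this discretization, the remark of \cite{GMM} holds in general: a fine finite prior retains the coupling between actions that is present in the continuous family.

\section{Discussion \& Future Work}

Whether a finite prior can replace a continuous family is not determined by how densely it covers that family. Exact coincidences between the predictions of different models also matter. They let Thompson sampling correct its view of a rarely played action without worsening its fit to a frequently played one.

Like the bound of \cite{GMM}, our results concern long horizons. The constants $\mathsf B$ involve sums over $\Theta$ and can be large. The linear rate guaranteed by Theorem \ref{thm:uniform}(c) is of order $\beta^4$, so it becomes relevant only at horizons beyond $\beta^{-4}$. The set $\mathcal Q_\beta$ can be exponentially large in $|\A|$, and we do not claim that it can be sampled efficiently.

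Two questions remain open. For $M\ge3$, Corollary \ref{cor:max} asks for a mesh that is exponentially small in $N$, and we do not know whether a polynomially small one suffices. We also do not know whether Theorem \ref{thm:uniform}(d) extends to all instances.

\newpage
\appendix
\noindent{\bf\Large Appendices}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Let $\mathcal F_t$ be the history up to time $t$. Given $\mathcal F_t$, the next action is $a$ with probability $\pi_t(S_a)$.

\begin{lemma}\label{lem:super}
Let $g:\A\times\Y\to(0,\infty)$ satisfy $\bar g(b):=\sum_y l(y;b,\theta^*)g(b,y)\le1$ for all $b$. Then $Z_t:=\prod_{i\le t}g(A_i,Y_i)$ is a supermartingale. If $\bar g(a)<1$, then
\[
\E\sum_{t\ge0}Z_t\,\pi_t(S_a)\le\frac1{1-\bar g(a)}.
\]
\end{lemma}
\begin{proof}
We have $\E[Z_{t+1}\mid\mathcal F_t]=Z_t\sum_b\pi_t(S_b)\bar g(b)\le Z_t-(1-\bar g(a))Z_t\pi_t(S_a)$. Take expectations and sum over $t$.
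\end{proof}

Fix $\theta\notin S_{a^*}$, and put
\[
\Lambda(a,y):=\frac{l(y;a,\theta)}{l(y;a,\sh)},\qquad R_t:=\prod_{i\le t}\Lambda(A_i,Y_i),\qquad c_\theta:=\frac{\pi(\theta)}{\pi(\sh)}.
\]
Since $\sh\in S_{a^*}$, Bayes' rule gives
\begin{equation}\label{eq:compare}
\pi_t(\theta)=c_\theta R_t\,\pi_t(\sh)\le c_\theta R_t\,\pi_t(S_{a^*}).
\end{equation}
If $\theta_a=\sh_a$, then $\Lambda(a,\cdot)\equiv1$ and $D_\theta(a)=0$. Otherwise $\Lambda(a,\cdot)$ is not constant. In that case, with $Y\sim\theta^*_a$, Jensen's inequality and \eqref{eq:shadow} give
\begin{equation}\label{eq:jensen}
D_\theta(a)=-\E\log\Lambda(a,Y)>0,\qquad \E\sqrt{\Lambda(a,Y)}<1.
\end{equation}

\subsection{Draws from $S''$}

Let $\theta\in S''$. If its shadow is strict, apply Lemma \ref{lem:super} with $g=\Lambda$ and $a=a^*$. By \eqref{eq:compare}, $\E\sum_t\pi_t(\theta)<\infty$. This is the expected total number of draws of $\theta$.

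For a general shadow, $R_t$ is a nonnegative supermartingale, so $\sup_tR_t<\infty$ almost surely. Lemma \ref{lem:super} with $g=\sqrt\Lambda$ then gives
\[
\sum_t\pi_t(\theta)\le c_\theta\,\sup_t\sqrt{R_t}\,\sum_t\sqrt{R_t}\,\pi_t(S_{a^*})<\infty\quad\text{almost surely.}
\]
By the conditional Borel--Cantelli lemma, $\theta$ is drawn finitely often.

\subsection{Draws from $S'$}

Let $\theta\in S'$ and $a=a^*(\theta)$. The models $\theta$ and $\sh$ agree on $a^*$, but they rank $a$ and $a^*$ differently under the same tie-breaking order. Hence $\theta_a\ne\sh_a$ and $D_\theta(a)>0$. So the pair $(a,D_\theta)$ occurs at most $1+L/D_\theta(a)$ times in a sequence feasible for \eqref{eq:path}, which proves $\mathsf C(L)=O(L)$.

Set $L=(1+\epsilon)\log T$. Call a draw of $\theta$ at time $t+1\le T$ \emph{late} if $\ip{N_t}{D_\theta}\ge L$. For $s>0$, let
\[
g(b,y):=\big(\Lambda(b,y)\,e^{D_\theta(b)/(1+\epsilon)}\big)^s.
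\]
If $\theta_b=\sh_b$, then $\bar g(b)=1$. Otherwise the derivative of $\bar g(b)$ at $s=0$ is $-\epsilon D_\theta(b)/(1+\epsilon)<0$. We may therefore fix $s$, independently of $T$, so that $\bar g\le1$ and $\bar g(a)<1$. Let $Z_t$ be the corresponding product. If $\ip{N_t}{D_\theta}\ge L$ and $Z_t\le1$, then $R_t\le1/T$. Hence
\[
\pi_t(\theta)\,\mathbf 1\{\ip{N_t}{D_\theta}\ge L\}\le\frac{c_\theta}T+Z_t\,\pi_t(S_a).
\]
By Lemma \ref{lem:super}, the expected number of late draws of $\theta$ is at most $c_\theta+1/(1-\bar g(a))$.

Since every $D_\theta$ is nonnegative, the draws from $S'$ that are not late form a feasible sequence for \eqref{eq:path} when listed in order. Thus
\[
\Nb_T\le\mathsf C(L)+\#\{\text{late draws}\}+\#\{\text{draws from }S''\text{ at any time}\}.
\]
Taking expectations proves (b). For (a), apply Markov's inequality to the second term. The third term is almost surely finite and does not depend on $T$. \qed

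\section{Proof of Proposition \ref{prop:lattice} \& Corollaries \ref{cor:full} and \ref{cor:max}}\label{app:lattice}

\begin{lemma}\label{lem:bern}
Let $p,q\in(0,1)$, and let $q^\circ$ lie strictly between them. Then
\[
p\,\frac q{q^\circ}+(1-p)\frac{1-q}{1-q^\circ}<1,\qquad \kl(p,q)-\kl(p,q^\circ)\ge\kl(q^\circ,q).
\]
\end{lemma}
\begin{proof}
The two left-hand sides equal, respectively,
\[
1-\frac{(q-q^\circ)(q^\circ-p)}{q^\circ(1-q^\circ)}\qquad\text{and}\qquad \kl(q^\circ,q)+(q^\circ-p)\log\frac{q(1-q^\circ)}{q^\circ(1-q)}.
\]
The numbers $q-q^\circ$ and $q^\circ-p$ and the logarithm all have the same sign.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lattice}]
Add the coordinate vectors to $V$, and let $K:=\max_{v\in V}\|v\|_1$. Choose $H$ so that every line that is an intersection of hyperplanes $v^\perp$, $v\in V$, contains a nonzero integer vector of norm at most $H$. We prove the claim with $\kappa=d(K+1)H+1$.

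Let $\hat\theta\in\Theta$ be within $h/2$ of $\theta^*$, and put $z:=(\theta-\hat\theta)/h\in\Z^d$. Consider the cone of vectors $y$ such that, for every $v\in V$, $\ip vy$ is zero or has the sign of $\ip vz$. In particular $\ip vy=0$ when $\ip vz=0$. The cone contains $z$ and lies in an orthant, so it is generated by its extreme rays. By Carath\'eodory's theorem,
\[
z=\sum_{j}\alpha_jg_j,\qquad\alpha_j\ge0,
\]
with at most $d$ terms, where the $g_j$ are integer vectors of the cone of norm at most $H$. If $\alpha_j<K+1$, set $\alpha_j^\circ=\alpha_j$. Otherwise subtract an integer from $\alpha_j$ to obtain $\alpha^\circ_j\in[K,K+1)$. Define
\[
z^\circ:=\sum_j\alpha_j^\circ g_j,\qquad \sh:=\hat\theta+hz^\circ.
\]
Since $z-z^\circ$ is an integer combination of the $g_j$, we have $z^\circ\in\Z^d$. Each coordinate of $z^\circ$ lies between $0$ and the same coordinate of $z$, so $\sh\in\Theta$. Also $\|\sh-\theta^*\|\le\kappa h$.

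Suppose that $\ip v{z^\circ}\ne\ip vz$ for some $v\in V$. Then $\ip vz\ne0$, and by symmetry we may take it to be positive. All $\ip v{g_j}$ are then nonnegative integers, and at least one with a reduced coefficient is positive. Hence $K\le\ip v{z^\circ}<\ip vz$. As $|\ip v{\hat\theta-\theta^*}|\le Kh/2$, it follows that
\[
\ip v{\theta^*}<\ip v{\sh}<\ip v\theta.
\]
So the mean of each bit under $\sh$ either equals its mean under $\theta$, or lies strictly between that mean and the true one. The sum in \eqref{eq:shadow} factorizes over the independent bits, and divergences add over them. Lemma \ref{lem:bern} now gives both assertions.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:full}]
Apply the construction to each coordinate separately, with $d=K=H=1$. This yields strict shadows within $3\beta$ of $\mu$, and these lie in $S_{a^*}$.

Let $\theta\in S'$, and let $a^*(\theta)$ contain an arm $i>M$. This action omits some arm $j\le M$, so $\theta_i\ge\theta_j=\sh_j\ge\mu_M-3\beta$. Every action $b$ containing $i$ therefore has
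\[
D_\theta(b)\ge\kl(\sh_i,\theta_i)\ge k_i:=\kl(\mu_i+3\beta,\mu_M-3\beta).
\]
Thus at most $1+L/k_i$ actions of a feasible sequence contain $i$. Every suboptimal action contains some $i>M$, so $\mathsf C(L)\le\sum_{i>M}(1+L/k_i)$. Apply Theorem \ref{thm:general}(b) and let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $a_i,\zeta_i\in\mathbb R^N$ for $1\le i\le n$, and let $Q\ge\nu^2>0$. Suppose that $\ip{a_i}{\zeta_i}=\nu$, $\sum_{j<i}\ip{a_j}{\zeta_i}^2\le Q$ and $\max_j|\ip{a_j}{\zeta_i}|\le U$ for all $i$. Then
\[
n\le6N\log(1+6NU^2/\nu^2)\,Q/\nu^2.
\]
\end{lemma}
\begin{proof}
Work in the span of the $a_j$, projecting the $\zeta_i$ onto it. Put
\[
\Sigma_i:=\frac Q{nU^2}\sum_{j\le n}a_ja_j^\top+\sum_{j<i}a_ja_j^\top.
\]
Then $\zeta_i^\top\Sigma_i\zeta_i\le2Q$, so $a_i^\top\Sigma_i^{-1}a_i\ge\nu^2/(2Q)$ by Cauchy--Schwarz. Therefore
\[
\Big(1+\frac{\nu^2}{2Q}\Big)^n\le\frac{\det\Sigma_{n+1}}{\det\Sigma_1}\le\Big(1+\frac{nU^2}Q\Big)^N.
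\]
Write $y=n\nu^2/Q$ and $\rho=U^2/\nu^2$. Since $\log(1+t)\ge2t/3$ on $[0,1/2]$ and $1+y\rho\le(1+6N\rho)(1+y/(6N))$, we obtain
\[
y\le3N\log(1+y\rho)\le3N\log(1+6N\rho)+y/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:max}]
We work in logarithmic coordinates. Here $K=M$, and Cramer's rule with Hadamard's inequality allows $H=M^{N/2}$. For $M=2$, a line cut out by equations $y_i=0$ and $y_i=-y_j$ contains a nonzero vector with entries in $\{0,\pm1\}$, so $H=1$ suffices. This gives the stated values of $\kappa$. Since $2\kappa h<\gamma$, the shadows lie in $S_{a^*}$.

Let $\theta\in S'$ and $a=a^*(\theta)$. Then $\ip a\theta\ge\ip{a^*}\theta=\ip{a^*}\sh$, so
\[
\ip a{\theta-\sh}\ge\ip{a^*-a}\sh\ge\gamma-2M\kappa h\ge\gamma/2.
\]
Choose $\lambda\in(0,1]$ so that $\zeta:=\lambda(\theta-\sh)$ has $\ip a\zeta=\gamma/2$. For every action $b$,
\[
\ip b{\sh+\zeta}\le(1-\lambda)\ip{a^*}\sh+\lambda\ip a\theta\le\ip{a^*}\sh+\gamma/2\le u^*+1.
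\]
Thus $\ip b\sh$ and $\ip b{\sh+\zeta}$ both lie in $[0,u^*+1]$. The second of them lies between $\ip b\sh$ and $\ip b\theta$. By Proposition \ref{prop:lattice} and Pinsker's inequality,
\[
D_\theta(b)\ge2\big(e^{-\ip b\sh}-e^{-\ip b{\sh+\zeta}}\big)^2\ge2e^{-2(u^*+1)}\ip b\zeta^2.
\]
Apply Lemma \ref{lem:det} with $\nu=\gamma/2$, $U=u^*+1$ and $Q=\nu^2+Le^{2(u^*+1)}/2$. It gives
\[
\mathsf C(L)\le6N\log\Big(1+\frac{24N(u^*+1)^2}{\gamma^2}\Big)\Big(1+\frac{2e^2e^{2u^*}L}{\gamma^2}\Big).
\]
Now use Theorem \ref{thm:general}(b) with $\epsilon=0.01$, noting that $1.01\cdot12e^2<90$.
\end{proof}

\section{Proof of Proposition \ref{prop:obstruct}}\label{app:obstruct}

Let $L_t(\theta):=\sum_{i\le t}\log\big(l(Y_i;A_i,\theta^*)/l(Y_i;A_i,\theta)\big)$, so that $\pi_t(\theta)\propto\pi(\theta)e^{-L_t(\theta)}$. As in \cite{GMM}, generate the observations of each action in advance as an i.i.d.\ sequence. By the strong law, almost surely, the first $k$ plays of $a$ contribute $kD(\theta^*_a\|\theta_a)+o(k)$ to $L_t(\theta)$.

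Fix $0<\eta<\xi/(\xi+\bar D)$, and call a time $t$ \emph{low} if $\Nb_t\le\eta t$. Let $\theta^\dagger\in F$ attain $\bar D$. For $\theta\notin F$,
\[
L_t(\theta)-L_t(\theta^\dagger)\ge\xi(t-\Nb_t)-\bar D\Nb_t-o(t).
\]
Hence $\pi_t(\Theta\setminus F)\to0$ along the low times.

Next we show that $\Nb_t\to\infty$ almost surely. By hypothesis, a minimizer of $\sum_{a\ne a^*}D(\theta^*_a\|\theta_a)$ over $F$ lies outside $S_{a^*}$. On the event that $\Nb_t$ stays bounded, all large times are low, and the posterior ratios within $F$ are eventually constant. So $1-\pi_t(S_{a^*})$ has a positive limit on this event. By the conditional Borel--Cantelli lemma, the event is null.

For $\theta\in F\cap S_{a^*}$, the plays of $a^*$ cancel exactly in $L_t(\theta)-L_t(\tilde\theta)$. This difference is thus at least $c\Nb_t-o(\Nb_t)$ for some $c>0$, and so $\pi_t(\theta)\to0$. Consequently there is an almost surely finite $t_0$ such that $1-\pi_t(S_{a^*})\ge\eta$ at every low time $t\ge t_0$.

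The martingale $\Nb_t-\sum_{i<t}(1-\pi_i(S_{a^*}))$ has bounded increments, so its maximal absolute value up to time $T$ is almost surely $o(T)$. Let $\tau$ be the last time in $[t_0,T]$ that is not low, or $t_0$ if there is none. Then $\Nb_\tau\ge\eta(\tau-t_0)$, and
\[
\Nb_T\ge\Nb_\tau+\eta(T-\tau-1)-o(T)\ge\eta T-o(T).
\]
Let $\eta$ increase to $\xi/(\xi+\bar D)$ along a sequence. \qed

\section{Proof of Theorems \ref{thm:rigid} \& \ref{thm:uniform}}\label{app:grids}

Theorem \ref{thm:rigid}(a) follows from Corollary \ref{cor:max} with $h=c\beta$. Indeed, an instance in range has $0<x_i\le u^*<c$, and $Rh\to c$ as $\beta\to0$. The rest of this appendix proves the negative statements.

\subsection{Unbalanced best fits}

We use logarithmic coordinates. Let $\ell(u,v):=\kl(1-e^{-u},1-e^{-v})$, with $\ell(u,0)=\infty$. This function is continuous from $(0,\infty)\times[0,\infty)$ to $[0,\infty]$. Put $\bar y:=u^*/(M-1)$.

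\begin{lemma}\label{lem:unbalanced}
Let $2\le M<N$. There is an open set $\mathcal U\subseteq(0,1)^N$ containing the diagonal, and equal to $(0,1)^N$ if $M=2$, with the following property. For each compact set $\mathcal K\subset\mathcal U$ of instances with unique best action $a^*$, there are $\rho>0$ and $D_0<\infty$ such that the following holds for all $\mu\in\mathcal K$.

Let $G\subset(0,\infty)$ be finite, with every point of $[0,u^*]$ within $\rho$ of $G$. Suppose that the minimizers of $\ell(u^*,y_1+\dots+y_M)$ over $G^M$ are the permutations of a single tuple, which is within $\rho$ of $(0,\bar y,\dots,\bar y)$. Then $\Theta=G^N$ satisfies the hypotheses of Proposition \ref{prop:obstruct}, with $\bar D\le D_0$.
\end{lemma}

\begin{proof}
Fix distinct $j,k\in a^*$, and define two limiting models $\vartheta$ and $\tilde\vartheta$ by the following table.
\[
\begin{array}{c|cccc}
 & \text{arm }j & \text{arm }k & \text{other arms of }a^* & \text{arm }i\notin a^*\\\hline
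\vartheta & 0 & \bar y & \bar y & 0\\
\tilde\vartheta & \bar y & 0 & \bar y & \bar y-x_j+x_i
\end{array}
\]
The last entry is less than $u^*$. It is positive near the diagonal, and for $M=2$ it equals $x_k+x_i$ and is always positive. We claim that, for a suitable $\mathcal U$,
\begin{equation}\label{eq:dominate}
\ell(\ip ax,\ip a{\tilde\vartheta})<\ell(\ip ax,\ip a\vartheta)\qquad\text{for all }a\ne a^*.
\end{equation}
The left side is finite because $a$ contains an arm outside $a^*$. With $J:=a^*\setminus a$ and $I:=a\setminus a^*$,
\[
\ip a\vartheta=u^*-\bar y\,|J\setminus\{j\}|,\qquad
\ip a{\tilde\vartheta}=u^*+\bar y\,\mathbf 1\{k\in J\}-\sum_{i\in I}(x_j-x_i).
\]

If $J=\{j\}$, then $\ip a{\tilde\vartheta}=\ip ax<u^*=\ip a\vartheta$, which gives \eqref{eq:dominate}. If $J\ne\{j\}$, then $\ip a\vartheta\le u^*-\bar y$. For $M=2$ this is $0$, and the right side of \eqref{eq:dominate} is infinite.

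It remains to treat $J\ne\{j\}$ with $M\ge3$. Evaluate both sides at a point of the diagonal, where $\ip ax=u^*$ and $\ip a{\tilde\vartheta}\in\{u^*,u^*+\bar y\}$. The function $v\mapsto\ell(u^*,v)$ and its derivative vanish at $u^*$. Its second derivative is $(1-e^{-u^*})/(4\sinh^2(v/2))$, which is positive and strictly decreasing. Hence
\[
\ell(u^*,\ip a\vartheta)\ge\ell(u^*,u^*-\bar y)>\ell(u^*,u^*+\bar y)\ge\ell(u^*,\ip a{\tilde\vartheta}).
\]
There are finitely many choices of $(a^*,j,k,a)$. So these strict inequalities, and the positivity of the last table entry, persist on an open neighbourhood $\mathcal U$ of the diagonal. This proves the claim.

By continuity and compactness, there is $\rho>0$ such that \eqref{eq:dominate} holds throughout $\mathcal K$ after $\vartheta$ and $\tilde\vartheta$ are replaced by any positive vectors within $\rho$ of them, with left side at most some $D_0$. We also take $2\rho<\bar y$ on $\mathcal K$, which ensures $F\ne\Theta$.

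The set $F$ consists of the models whose restriction to $a^*$ is a permutation of the given tuple, so they share their marginal on $a^*$. For each $j\ne k$ in $a^*$, it contains a model $\tilde\theta$ within $\rho$ of $\tilde\vartheta$, because the coordinates outside $a^*$ range freely over $G$. In particular $\bar D\le D_0$. Finally, let $\theta\in F\cap S_{a^*}$. It has a coordinate $j\in a^*$ with $\theta_j\le\rho$. Since $a^*$ is optimal for $\theta$, all coordinates outside $a^*$ are at most $\theta_j$. Thus $\theta$ is within $\rho$ of $\vartheta$, and $\tilde\theta$ is the required model.
\end{proof}

\subsection{Open sets of meshes: Theorem \ref{thm:rigid}(b) and Theorem \ref{thm:uniform}(a), (d)}

Let $\phi:=-\log(1-\psi)$. For a tuple $\mathbf k$ of $M$ positive integers, put $f_{\mathbf k}(\beta):=\sum_i\phi(k_i\beta)$.

We first show that $f_{\mathbf k}$ and $f_{\mathbf k'}$ agree near $0$ only if $\mathbf k'$ is a permutation of $\mathbf k$. If they agree, then $\sum_ik_i^m=\sum_i(k_i')^m$ whenever the $m$-th Taylor coefficient of $\phi$ at $0$ is nonzero. For a non-geometric scale, this holds for $m=1$ and for some $m\ge2$. By strict convexity, these two sums determine an unordered pair, which settles $M=2$. For the uniform scale it holds for all $m\ge1$, and the power sums determine the tuple up to order, for any $M$.

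In both cases, analyticity shows that the set
\[
E:=\{1-e^{-f_{\mathbf k}(\beta)}:\ f_{\mathbf k}(\beta)=f_{\mathbf k'}(\beta),\ \mathbf k'\text{ not a permutation of }\mathbf k\}
\]
is countable. Let $\mu\in\mathcal U$ be in range, with $1-e^{-u^*}\notin E$. Take $\mathbf k=(1,n,\dots,n)$, and let $\beta_n$ solve $f_{\mathbf k}(\beta_n)=u^*$. Then $n\beta_n\le\phi^{-1}(u^*)<1$. Hence $\beta_n\to0$, the index $n$ belongs to the grid for large $n$, and
\[
(\phi(\beta_n),\phi(n\beta_n),\dots,\phi(n\beta_n))\to(0,\bar y,\dots,\bar y).
\]
At mesh $\beta_n$, the permutations of $\mathbf k$ are the only tuples that fit $u^*$ exactly. Only finitely many tuples compete at nearby meshes. So the permutations of $\mathbf k$ remain the only best fits on an open interval around $\beta_n$. For large $n$, after shrinking this interval, Lemma \ref{lem:unbalanced} and Proposition \ref{prop:obstruct} show that every mesh in it fails. This proves Theorem \ref{thm:rigid}(b). It also proves Theorem \ref{thm:uniform}(d), since the excluded instances form a null set.

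For Theorem \ref{thm:uniform}(a) we must remove the exceptional set. Put $w:=e^{-u^*}$, so that $(1-\beta_n)(1-n\beta_n)=w$. If two different unordered pairs give the same value of $(1-k_1\beta)(1-k_2\beta)$, then $\beta$ is rational. It thus suffices to show that $\beta_n$ is irrational for large $n$. This is clear if $w$ is irrational. Otherwise write $1-w=A/B$ with positive integers $A,B$. The polynomial
\[
At^2-B(n+1)t+Bn
\]
has the roots $1/\beta_n$ and $t_n:=n\beta_n/(1-w)$. If $\beta_n$ is rational, then so is $t_n$, and $At_n\in\Z$ by the rational root theorem. But $t_n\to1$, and $t_n\ne1$ because $A\ne B$. So $\beta_n$ is rational for only finitely many $n$. \qed

\subsection{Isolated products}

From now on $M=2$, the scale is uniform, $a^*=\{1,2\}$ and $w:=(1-\mu_1)(1-\mu_2)$. Write $1/\beta=n+\omega$ with $n\in\Z$ and $\omega\in[0,1)$. The complements $1-k\beta$ of the grid values are the numbers $(j+\omega)\beta$ with $1\le j\le n-1$. For a pair $\mathbf j=(j_1,j_2)$ of such indices, put
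\[
P_{\mathbf j}:=(j_1+\omega)(j_2+\omega)\beta^2.
\]
Call $\mathbf j$ \emph{$\epsilon$-isolated} if $|P_{\mathbf j'}-P_{\mathbf j}|>\epsilon\beta^2$ for every other unordered pair $\mathbf j'$.

\begin{lemma}\label{lem:isolated}
Let $\mathcal K$ be a compact set of instances with unique best action $\{1,2\}$. There are $r_0,c_1\in(0,1/2)$ such that the following holds for all large $n$, all $\mu\in\mathcal K$ and all $\epsilon\in(0,1)$. If $\mathbf j$ is $\epsilon$-isolated, $j_1\ge(1-r_0)n$ and $|w-P_{\mathbf j}|\le c_1\epsilon\beta^2$, then $\liminf_T\Nb_T/T\ge c_1\epsilon^2\beta^4$ almost surely.
\end{lemma}
\begin{proof}
On $\mathcal K$, $w$ is bounded away from $0$ and $1$. So, for small $c_1$,
\[
\kl(w,P_{\mathbf j})\le\frac{(w-P_{\mathbf j})^2}{P_{\mathbf j}(1-P_{\mathbf j})}\le\frac{\epsilon^2\beta^4}4.
\]
Every other pair has $\kl(w,P_{\mathbf j'})\ge\epsilon^2\beta^4/2$, by Pinsker's inequality. Thus $\mathbf j$ is the unique best fit up to order, and $\xi\ge\epsilon^2\beta^4/4$. In logarithmic coordinates, $\mathbf j$ is within $3r_0$ of $(0,u^*)$ for large $n$. Take $3r_0\le\rho$, apply Lemma \ref{lem:unbalanced} and Proposition \ref{prop:obstruct}, and decrease $c_1$ if necessary.
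\end{proof}

\subsection{Dyadic meshes: Theorem \ref{thm:uniform}(b)}

Here $n=2^k$ and $\omega=0$. If $p\in(n/2,n)$ is prime, every pair $(p,j)$ is $\frac12$-isolated. Indeed, in a factorization of $pj$ into two factors below $n$, one factor is a multiple of $p$ and hence equals $p$.

We prove the following claim. \emph{For fixed $r,\tau\in(0,1/2)$ and almost every $w\in(0,1)$, there are infinitely many $n=2^k$ such that $|n^2w-pj|\le\tau$ for some prime $p\in[(1-r)n,n)$ and some $j\in\Z$.}

This suffices. For almost every $\mu$, the claim holds for all rational $r$ and $\tau$ at once. Apply Lemma \ref{lem:isolated} with $\mathcal K=\{\mu\}$ and $\epsilon=\frac12$, choosing $r<\min(r_0,1-w)$ and $\tau\le c_1/2$. The condition $r<1-w$ ensures that $1\le j\le n-1$ for large $n$.

To prove the claim, let $\chi(t):=\max(0,1-|t|/\tau)$. Its Fourier transform satisfies $\hat\chi(0)=\tau$ and $|\hat\chi(t)|\le C/(1+t^2)$. Constants $C$ may depend on $r$ and $\tau$. With $p$ ranging over the primes in $[(1-r)n,n)$, Poisson summation gives
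\[
f_k(w):=\sum_p\sum_{j\in\Z}\chi(n^2w-pj)=\sum_p\frac1p\sum_{m\in\Z}\hat\chi(m/p)\,e^{2\pi i\,wn^2m/p}.
\]
The constant term is $\tau\sigma_k$, where $\sigma_k:=\sum_p1/p$. By the prime number theorem, $\sigma_k$ is of exact order $1/k$ for large $k$.

Collect equal frequencies $\lambda=n^2m/p$, and write $f_k-\tau\sigma_k=\sum_\lambda c_k(\lambda)e^{2\pi i\lambda w}$. Distinct frequencies are more than $1$ apart, and all satisfy $|\lambda|\ge1$. If $p\nmid m$, the frequency occurs only once, with coefficient $\hat\chi(m/p)/p$. The other frequencies are $tn^2$ with $t\in\Z\setminus\{0\}$, and have coefficient $\sigma_k\hat\chi(t)$. Summing squares gives
\[
\sum_{|\lambda|<Xn^2}|c_k(\lambda)|^2\le\frac{CX}k\quad(X\le1),\qquad
\sum_{|\lambda|\ge Xn^2}|c_k(\lambda)|^2\le\frac C{Xk}\quad(X\ge1).
\]
Since $n^2=4^k$, it follows that for all integers $s\ge0$,
\begin{equation}\label{eq:energy}
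\sum_{4^s\le|\lambda|<4^{s+1}}|c_k(\lambda)|^2\le C\,4^{-|s-k|}/k.
\end{equation}

For absolutely summable coefficients we have the standard mean value inequality (cf.\ \cite{Gal})
\[
\int_0^1\Big|\sum_\lambda c(\lambda)e^{2\pi i\lambda w}\Big|^2dw\le C\sum_{m\ge0}\Big(\sum_{m\le|\lambda|<m+1}|c(\lambda)|\Big)^2.
\]
To see it, majorize the indicator of $[0,1]$ by a multiple of a Fej\'er kernel with spectrum in $[-1,1]$, and expand the square. Each $f_k$ has at most two frequencies with $m\le|\lambda|<m+1$. Use Minkowski's inequality on each block $4^s\le m<4^{s+1}$, then \eqref{eq:energy}, then Young's convolution inequality. This yields
\[
\int_0^1\Big|\sum_{k\le K}(f_k-\tau\sigma_k)\Big|^2dw\le C\sum_s\Big(\sum_{k\le K}2^{-|s-k|}k^{-1/2}\Big)^2\le C\sum_{k\le K}\frac1k.
\]
The sum $\sum_{k\le K}\tau\sigma_k$ is of order $\log K$. By Chebyshev's inequality, $\sum_{k\le K}f_k$ is at least half of it outside a set of measure $O(1/\log K)$. Since $f_k\ge0$, we conclude that $\sum_kf_k=\infty$ almost everywhere. So $f_k(w)>0$ for infinitely many $k$, which is the claim. \qed

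\subsection{A positive proportion: Theorem \ref{thm:uniform}(c)}

Let $\mu$ be uniform on $\mathcal K$, and let $\omega$ be independent and uniform on $[0,1)$. Choose $w_0$ and $0<r\le\min(r_0,(1-w_0)/3)$ so that the density of $w$ is bounded below by a positive constant on $[w_0-2r,w_0+2r]$. Call $\mathbf j$ a \emph{candidate} if $j_1\ge(1-r)n$ and $|j_2-w_0n|\le rn/2$. For large $n$ there are at least $r^2n^2/2$ candidates. Each of them satisfies $|P_{\mathbf j}-w_0|\le3r/2$ and $j_1-j_2\ge c_0n$, where $c_0:=(1-w_0)/2$.

We bound the expected number of candidates that are not $\epsilon$-isolated, for $\epsilon<1$. Let $\mathbf j$ be a candidate, and let $\mathbf j'\ne\mathbf j$ be a pair with $j_1'\ge j_2'$. Put $s=j_1+j_2$ and $t=j_1-j_2$, define $s'$ and $t'$ likewise, and let $m=s'-s$. Then
\[
(P_{\mathbf j'}-P_{\mathbf j})/\beta^2=j_1'j_2'-j_1j_2+m\omega.
\]
If $m=0$, this is a nonzero integer. If $m\ne0$, it lies in $[-\epsilon,\epsilon]$ with probability at most $2\epsilon/|m|$. That probability is zero unless $|j_1'j_2'-j_1j_2|\le2|m|$, or equivalently
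\begin{equation}\label{eq:close}
|t'^2-t^2-m(s+s')|\le8|m|.
\end{equation}

Fix $s$ and $m\ne0$, and count the solutions $(t,t')$ of \eqref{eq:close}. Since $n/2\le s+s'\le4n$, we have $n|m|/4\le|t'^2-t^2|\le5n|m|$ for $n\ge32$. Since $c_0n\le t+t'\le2n$, the difference $v:=t'-t$ satisfies $|m|/8\le|v|\le5|m|/c_0$. Given $v$, we have $t'^2-t^2=v(2t+v)$, so \eqref{eq:close} confines $t$ to an interval of length $8|m|/|v|\le64$. There are thus at most $650|m|/c_0$ solutions.

There are at most $8n^2$ choices of $(s,m)$. So the expected number of candidates that are not $\epsilon$-isolated is at most $10400\,\epsilon n^2/c_0$. Fix $\epsilon$, independently of $n$, so that this is at most $r^2n^2/4$. On average, at least $r^2n^2/4$ candidates are then $\epsilon$-isolated.

Given $\omega$, the events $\{|w-P_{\mathbf j}|\le c_1\epsilon\beta^2\}$ for the isolated candidates are disjoint. Each has probability at least a positive constant times $\beta^2$. Averaging over $\omega$, their union has probability bounded below independently of $n$. Lemma \ref{lem:isolated} applies on this union. \qed

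\section{Proof of Theorem \ref{thm:round}}\label{app:round}

By compactness, the hazards of the models in $\mathcal Q$ are bounded away from $0$ and $1$. The same then holds for $\mathcal Q_\beta$, uniformly over small $\beta$.

Let $\theta\in\mathcal Q_\beta$. Define $\sh$ one hazard at a time, writing $p$, $q$ and $q^\circ$ for the hazards of $\theta^*$, $\theta$ and $\sh$. If $|q-p|\le2\beta$, keep $q^\circ=q$. Otherwise let $q^\circ$ be the multiple of $\beta$ on the same side of $p$ as $q$ with $0<|q^\circ-p|\le\beta$. All hazards of $\sh$ are within $2\beta$ of those of $\theta^*\in\mathcal Q$, so $\sh\in\mathcal Q_\beta$. Each marginal of $\sh$ is within $2m\beta$ of the true one in total variation. Hence $\sh\in S_{a^*}$ when $4m\beta<\Delta$.

Fix an action $a$, and drop it from the notation. The sum in \eqref{eq:shadow} equals $G_1$, where $G_m=1$ and
\[
G_y=p_y\frac{q_y}{q_y^\circ}+(1-p_y)\frac{1-q_y}{1-q_y^\circ}\,G_{y+1}.
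\]
By Lemma \ref{lem:bern} and backward induction, $G_1\le1$, with strict inequality if $q_y\ne q^\circ_y$ for some $y$. So the shadows are strict, and Theorem \ref{thm:general}(b) applies.

It remains to compare the two path problems. Take $\beta\to0$ along a sequence, together with models in the corresponding sets $S'$ that have a common optimal action $a$. Any limit point $\bar\theta$ of these models lies in $\mathcal Q$, and $a$ maximizes its expected reward. The shadows converge to $\theta^*$. So $\bar\theta_{a^*}=\theta^*_{a^*}$, and along the subsequence the excess divergences converge to $(D(\theta^*_b\|\bar\theta_b))_b$.

By compactness, it follows that for each $\eta>0$ and all small $\beta$, every pair $(a^*(\theta),D_\theta)$ with $\theta\in S'$ has a partner $(a^*(\theta),D)\in\mathcal P(\mathcal Q)$ with $\|D-D_\theta\|\le\eta$. In particular, $S'$ is empty for small $\beta$ if $\mathcal P(\mathcal Q)$ is empty.

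Every $(a,D)\in\mathcal P(\mathcal Q)$ has $D(a)\ge2\Delta^2$ by Pinsker's inequality, because its model overestimates the expected reward of $a$ by at least $\Delta$. This gives $\mathsf C_{\mathcal P(\mathcal Q)}(L)=O(L)$. For $\eta\le\Delta^2$ it also gives $\mathsf C(L)\le|\A|(1+L/\Delta^2)$. Replacing each term of a feasible sequence by its partner, we obtain
\[
\mathsf C(L)\le\mathsf C_{\mathcal P(\mathcal Q)}\big(L+\eta|\A|(1+L/\Delta^2)\big)\le\mathsf C_{\mathcal P(\mathcal Q)}\big((1+\epsilon/3)L\big)
\]
for all $L\ge1$, provided that $\eta$ is small enough. Apply Theorem \ref{thm:general}(b) with $\epsilon/3$ in place of $\epsilon$, and use $(1+\epsilon/3)^2\le1+\epsilon$. The horizons $T\le2$ are absorbed into $\mathsf B$. \qed

\end{document}
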